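# A square-root law for process flexibility: Distribution-free designs for unbalanced systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many arcs must be added to a dedicated system with $n\ge2$ plants and $m\ge n$ products to capture a fraction $1-\varepsilon$ of the benefit of full flexibility. Each plant's capacity equals the mean demand of its product family. Demands are independent, and their ranges and partial expectations are bounded by fixed multiples of their means. In the worst case over such systems, the answer has order $\min\{mn,\sqrt{mn\ln(1/\varepsilon)}+n\ln(1/\varepsilon)\}$ for every $\varepsilon\le1/2$. The upper bound holds for arbitrary family sizes and mean demands, with one structure serving all admissible distributions. For i.i.d. demands and equal families, we also find the exact limiting trade-off between arcs and benefit as the number and size of the families grow.

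*Keywords:* Process flexibility, unbalanced systems, distribution-free analysis, partial expectations, square-root law

## 1. Introduction

A manufacturer usually has many more products than plants. It assigns a family of products to each plant, and then decides which products to qualify at other plants as protection against uncertain demand. Qualification is costly, and the decision is made with little knowledge of the demand distribution. Jordan and Graves [1] observed that a few well-placed qualifications can deliver most of the benefit of full flexibility. This raises the question of how many are needed when the system is unbalanced and its products and plants differ in size.

We answer this question in the product-family model of Bidkhori, Simchi-Levi and Wei [2]. There are $n$ plants and $m$ products, and each capacity matches the mean demand of its family. Demands are independent, never exceed $\theta$ times their means, and have partial expectations at most $\gamma$ times their means. A structure is judged by its *effectiveness ratio*, which is its gain in expected sales over the dedicated structure divided by the gain of full flexibility. For fixed $\theta\ge2$ and $\gamma$, we prove that the number of added arcs needed to guarantee a ratio of $1-\varepsilon$ in every system has order

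$$\min\Big\{mn,\ \sqrt{mn\ln(1/\varepsilon)}+n\ln(1/\varepsilon)\Big\}$$

for all $2\le n\le m$ and $0<\varepsilon\le1/2$ (Theorems 1 and 2). The system need not be large, and a single plant or product may dominate it.

When $m$ is much larger than $n$, this order lies strictly between two familiar prescriptions. The long chain adds $n$ arcs, and its ratio can tend to zero. Giving every product a second plant adds $m$ arcs, although a vanishing fraction of that number is enough.

The constants in our general construction are large, so it identifies the order of the answer only. For i.i.d. demands and equal families, we obtain the exact constant as $n$ and $m/n$ tend to infinity (Theorem 3). In that limit, with unit means and standard deviation $\sigma$, a budget of $2\sigma\sqrt{mn}$ arcs captures about $97.5\%$ of the benefit.

### 1.1. Literature Review

Much of the theory following [1] concerns balanced systems, where $m=n$. There, [3] evaluates the long chain in large systems, [4] analyzes it in finite systems, and [5] bounds the sales of $k$-chains from two moments. The use of expanders as flexibility structures is due to [6]. In large balanced systems with equal capacities, [7] shows that average degree of order $\ln(1/\varepsilon)$ is necessary and sufficient for a fraction $1-\varepsilon$ of the full-flexibility sales. Recently, [8] found the sharp constant for this criterion, allowing correlated demands. For unbalanced systems, [9] gives design guidelines, and [10] shows that $m+n$ arcs are effective in a multiperiod model with backlogging.

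Three papers are closest to ours. The first is [2], from which we take the model. It proves an asymptotic effectiveness ratio of at least $1/\theta$ for the long chain in balanced i.i.d. systems. For unbalanced systems it bounds only the expected sales, and with large families that bound can fall below the sales of the dedicated structure.

The second is [11], which serves a fraction $1-\varepsilon$ of the expected demand, with high probability, using $O((m+n)\ln(1/\varepsilon))$ arcs. It allows random capacities and negatively associated demands, and it needs no family structure. However, it requires each node to carry at most a fraction $O(\varepsilon^2/\ln(m+n))$ of the total. Within the model of [2], we need no such requirement, and we add far fewer arcs when $m\gg n$. Our error is also measured against the benefit of flexibility, which can be an arbitrarily small fraction of sales.

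The third is [12]. For a fixed number of queues with arrival rates of order $\lambda$, it shows that flexible capacity of order $\sqrt\lambda$ suffices, and that in symmetric systems with mild economies of scope this capacity should serve pairs of queues. Our square root has the same central-limit origin, and the structure in Theorem 3 is a sparse form of that pairing. The added difficulty here is that an arc can move only the random demand of one product, in a finite system whose sources of variability are unknown.

## 2. Model and Assumptions

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. A *system* has $n\ge2$ plants and $m\ge n$ products with mean demands $\mu_j>0$. The products are partitioned into nonempty families $S_1,\dots,S_n$ of sizes $s_1,\dots,s_n$, and plant $i$ has capacity $c_i=\sum_{j\in S_i}\mu_j$.

A flexibility structure $\mathscr A$ is a set of arcs $(i,j)$, each allowing plant $i$ to make product $j$. The dedicated structure is $\mathscr D=\{(i,j):j\in S_i\}$, and $\mathscr F$ contains all $mn$ arcs. Every structure we consider contains $\mathscr D$, and its other arcs are called *added arcs*. The sales $S(\mathbf d,\mathscr A)$ are the maximum flow from plants to products along $\mathscr A$, subject to capacities $\mathbf c$ and demands $\mathbf d$. The *lost sales* are $\sum_jd_j-S(\mathbf d,\mathscr A)$.

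For $\theta\ge2$ and $0<\gamma\le1$, let $\mathcal P(\theta,\gamma)$ be the class of demand vectors $\mathbf D$ with independent components such that

$$\mathbb E[D_j]=\mu_j,\qquad 0\le D_j\le\theta\mu_j,\qquad \mathbb E[(D_j-\mu_j)^+]\le\gamma\mu_j .$$

In the terminology of [2], each $D_j$ is $\gamma$-centralized. This condition is vacuous when $\gamma=1$. Put $X_j=D_j-\mu_j$ and $Y_i=\sum_{j\in S_i}X_j$. Since $X_j^2\le(\theta-1)\mu_jX_j^++\mu_jX_j^-$, we have

$$|X_j|\le(\theta-1)\mu_j,\qquad \operatorname{Var}(X_j)\le\theta\gamma\mu_j^2. \tag{1}$$

The *gap* of $\mathscr A$ is $G(\mathbf d,\mathscr A)=S(\mathbf d,\mathscr F)-S(\mathbf d,\mathscr A)$. The benefit of full flexibility and the effectiveness ratio are

$$B=\mathbb E[G(\mathbf D,\mathscr D)]=\mathbb E\Big[\min\Big\{\sum_iY_i^+,\sum_iY_i^-\Big\}\Big],\qquad R(\mathscr A)=1-\frac{\mathbb E[G(\mathbf D,\mathscr A)]}{B},$$

with $R(\mathscr A)=1$ if $B=0$. As $B\le\mathbb E[S(\mathbf D,\mathscr F)]$, a ratio of $1-\varepsilon$ also guarantees a fraction $1-\varepsilon$ of the expected sales of $\mathscr F$.

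Finally, let $K^*(m,n,\varepsilon)$ be the least $K$ such that every system with $n$ plants and $m$ products has a structure with at most $K$ added arcs and $R\ge1-\varepsilon$ for all $\mathbf D\in\mathcal P(\theta,\gamma)$.

## 3. Comparing Large Deviations with the Benefit of Flexibility

Our structure will match full flexibility unless certain weighted sums of the $X_j$ are unusually large. It is not enough to show that this is unlikely, because $B$ can itself be tiny. For example, $B=0$ when only one family is random. In this section, we use partial expectations to bound the cost of such deviations by a small multiple of $B$.

Fix $\mathbf D\in\mathcal P(\theta,\gamma)$ and weights $w_1\ge\dots\ge w_n>0$ such that

$$\max_{j\in S_i}\mu_j\le w_i,\qquad \gamma\sum_{j\in S_i}\mu_j^2\le2w_i^2 . \tag{2}$$

Define

$$q_i=\frac{\operatorname{Var}(Y_i)}{16\theta^2w_i^2},\qquad Q_i=\min\{1,q_1+\dots+q_{i-1}\},\qquad A_i=\sum_{a\ne i}|Y_a| .$$

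By (1) and (2), $q_i\le1/16$. Note also that $G(\mathbf D,\mathscr D)\le A_i$ for every $i$.

**Proposition 1.** *Under (2),*

$$\sum_iw_iq_iQ_i\le8B\qquad\text{and}\qquad\sum_iq_i^2\,\mathbb E[\min\{w_i,A_i\}]\le2B .$$

*Proof.* Fix $i$, and let $b=\theta w_i$ and $V=\operatorname{Var}(Y_i)\le b^2$. The summands of $Y_i$ are bounded by $b$, so $\mathbb E[Y_i^4]\le b^2V+3V^2\le4b^2V$. Hölder's inequality $V^3\le(\mathbb E|Y_i|)^2\,\mathbb E[Y_i^4]$ gives $\mathbb E[Y_i^+]=\mathbb E[Y_i^-]\ge V/(4b)$. Since $(y-2b)^+\le y^2/(8b)$, it follows that $\mathbb E[\min\{Y_i^\pm,2b\}]\ge V/(8b)$. By concavity and monotonicity in $t$,

$$\mathbb E[\min\{Y_i^\pm,t\}]\ge q_i\min\{w_i,t\}\qquad\text{for all }t\ge0. \tag{3}$$

Let $\xi_i$ be independent Bernoulli variables with means $q_i$. For every set $I$ of plants,

$$B\ge\mathbb E\Big[\min\Big\{\sum_{i\in I}Y_i^+,\sum_{i\notin I}Y_i^-\Big\}\Big]\ge\mathbb E\Big[\min\Big\{\sum_{i\in I}w_i\xi_i,\sum_{i\notin I}w_i\xi_i\Big\}\Big].$$

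Indeed, as a function of one summand $x\ge0$, the minimum has the form $a+\min\{x,t\}$ with $t\ge0$. So (3) and independence let us replace the summands one at a time, as in the extremal-distribution arguments of [2, 13].

Now choose $I$ uniformly at random. Let $i_1<i_2<\cdots$ be the indices with $\xi_i=1$. Each pair $(i_1,i_2),(i_3,i_4),\dots$ is separated by $I$ with probability $1/2$. Given $\boldsymbol\xi$, the expected minimum is therefore at least

$$\tfrac12(w_{i_2}+w_{i_4}+\cdots)\ge\tfrac14(w_{i_2}+w_{i_3}+w_{i_4}+\cdots).$$

Index $i$ appears in the last sum with probability $q_i\big(1-\prod_{a<i}(1-q_a)\big)\ge q_iQ_i/2$. This proves the first inequality.

For the second, observe that

$$G(\mathbf D,\mathscr D)\ge\min\Big\{Y_i^+,\sum_{a\ne i}Y_a^-\Big\}+\min\Big\{Y_i^-,\sum_{a\ne i}Y_a^+\Big\}.$$

By (3) and independence, $B\ge q_i\,\mathbb E[\min\{w_i,A_i\}]$. The indices with $Q_i<1$ satisfy $\sum q_i\le17/16$, so they contribute at most $17B/16$. The others contribute at most $\frac1{16}\sum_iw_iq_iQ_i\le B/2$. □

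We also need a tail bound that is quadratic in the actual variance. It follows from Bennett's inequality and is proved in the appendix.

**Lemma 1.** *Let $M\ge1$, $k\ge16M$ and $h>0$. Let $U$ be a sum of independent mean-zero variables bounded in absolute value by $Mh/k$, and suppose $v:=\operatorname{Var}(U)/h^2\le M/k$. Then, with $\delta_0=8k^2(3/2)^{-k/(8M)}$,*

$$\mathbb P[|U|>h/2]\le\delta_0v^2,\qquad\mathbb E[(|U|-h/2)^+]\le\delta_0hv^2 .$$

A *test* $\tau$ consists of a linear form $U_\tau=\sum_j\pi_{\tau j}X_j$ and a tolerance $h_\tau>0$. Its *violation* is $(|U_\tau|-h_\tau)^+$. We write

$$U_{\tau i}=\sum_{j\in S_i}\pi_{\tau j}X_j,\qquad\rho_{\tau i}=\max_{j\in S_i}|\pi_{\tau j}| .$$

**Proposition 2.** *Assume (2), and let $M\ge1$ and $k\ge16M$. Suppose a finite collection of tests satisfies the following conditions.*

*(a) $|\pi_{\tau j}X_j|\le Mh_\tau/k$ and $\operatorname{Var}(U_\tau)\le Mh_\tau^2/k$ for all $\tau,j$.*

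*(b) $\rho_{\tau i}w_i\le2k^2h_\tau$ for all $\tau,i$, and $\sum_\tau\rho_{\tau i}\le2k^2$ for all $i$.*

*(c) For each $i$ there is a set $E_i$ of at most $k+2$ tests such that, whenever $|U_{\tau i}|\le h_\tau/2$ holds for all $\tau\in E_i$, it holds for all $\tau$.*

*Then, for a constant $C$ depending only on $\theta$ and $M$,*

$$\mathbb E\Big[\min\Big\{G(\mathbf D,\mathscr D),\sum_\tau(|U_\tau|-h_\tau)^+\Big\}\Big]\le Ce^{-k/C}B .$$

*Proof.* Put $p_{\tau i}=q_i\rho_{\tau i}w_i/(2k^2h_\tau)$. By (b) and $\operatorname{Var}(U_{\tau i})\le\rho_{\tau i}^2\operatorname{Var}(Y_i)$,

$$p_{\tau i}\le q_i,\qquad\sum_\tau h_\tau p_{\tau i}\le w_iq_i,\qquad\frac{\operatorname{Var}(U_{\tau i})}{h_\tau^2}\le64\theta^2k^4p_{\tau i}. \tag{4}$$

Let $\delta=(64\theta^2k^4)^2\delta_0$, and let $i(\tau)$ maximize $p_{\tau i}$. The total violation is at most $Z+\sum_iZ_i$, where

$$Z=\sum_\tau\big(|U_\tau-U_{\tau,i(\tau)}|-h_\tau/2\big)^+,\qquad Z_i=\sum_\tau\big(|U_{\tau i}|-h_\tau/2\big)^+ .$$

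By (a), Lemma 1 applies to every form appearing here, with $v\le1$.

We first bound $\mathbb E[Z]$. Fix $\tau$, and let $P=\sum_ip_{\tau i}$ and $P'=P-p_{\tau,i(\tau)}$. By Lemma 1 and (4), the corresponding term of $Z$ has expectation at most $\delta h_\tau P'\min\{1,P'\}$. Since $Q_i\ge\sum_{a<i}p_{\tau a}/\max\{1,P\}$,

$$2\sum_ip_{\tau i}Q_i\ge\frac{\sum_ip_{\tau i}(P-p_{\tau i})}{\max\{1,P\}}\ge P'\min\{1,P\}\ge P'\min\{1,P'\}.$$

Summing over $\tau$ and using (4) and Proposition 1, we get $\mathbb E[Z]\le2\delta\sum_iw_iq_iQ_i\le16\delta B$.

Next, Lemma 1 and (4) give $\mathbb E[Z_i]\le\delta\sum_\tau h_\tau p_{\tau i}^2\le\delta q_i^2w_i$. With (c), they also give $\mathbb P[Z_i>0]\le(k+2)\delta q_i^2$. Hence

$$\mathbb E[\min\{Z_i,t\}]\le(k+2)\delta q_i^2\min\{w_i,t\}\qquad\text{for all }t\ge0 .$$

Because $G(\mathbf D,\mathscr D)\le A_i$, the minimum in the statement is at most $Z+\sum_i\min\{Z_i,A_i\}$. As $Z_i$ is independent of $A_i$, Proposition 1 bounds its expectation by $(16+2(k+2))\delta B$. This factor is a polynomial in $k$ times $(3/2)^{-k/(8M)}$, which proves the claim. □

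In words, a deviation caused by several families is charged to the gain from pooling those families. A deviation caused by one family matters only to the extent that other families are out of balance.

## 4. Distribution-free Analysis for Sparse Structures

In this section, we construct a structure for an arbitrary system and analyze it with Proposition 2. We then use homogeneous systems to show that its size has the best possible order.

### 4.1. The Layered Structure

Fix $\gamma$ and an integer $k\ge2$. The structure $\mathscr L_k$ gives added arcs only to the largest products of each family. It divides their demand into layers, balances each layer with an expander, and links the layers in a path. It depends only on the families, the means, $\gamma$ and $k$.

**Heads.** In family $i$, select the $\min\{s_i,\,k+\lceil\sqrt{\gamma ks_i}\,\rceil\}$ products with the largest means, and let $w_i'$ be their total mean. If the selected products with $\mu_j<w_i'/k^2$ have total mean at most $w_i'/k$, discard them from the selection. The remaining selection is the *head* $H_i$, and its total mean is $w_i\ge w_i'/2$. The rest of the family is the *tail*.

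The products never selected satisfy $\mu_j\le w_i'/k$ and $\gamma\sum\mu_j^2\le w_i'^2/k$. The discarded ones satisfy $\sum\mu_j^2\le w_i'^2/k^3$. Therefore

$$\mu_j\le\frac{2w_i}{k}\quad(j\in S_i\setminus H_i),\qquad\gamma\sum_{j\in S_i\setminus H_i}\mu_j^2\le\frac{8w_i^2}{k}. \tag{5}$$

The discarding rule ensures that

$$\{j\in H_i:\mu_j<w_i/k^2\}\ \text{ is empty or has total mean greater than }w_i/k. \tag{6}$$

**Layers.** Relabel the plants so that $w_1\ge\dots\ge w_n$, and put $w_i=0$ for $i>n$. For $\ell\ge0$, let $\omega_\ell=w_{2^\ell k+1}$. For $j\in H_i$, let $\nu_j=\mu_j(w_i-\omega_0)^+/w_i$. Let $\lambda\ge0$ be the largest solution of $\sum_j\min\{\nu_j,\lambda\}=k\lambda$, where the sum is over all head products.

We divide each product $j\in H_i$ among layers labeled $*,0,1,2,\dots$ in the proportions

$$\alpha_{*j}=\frac{(\nu_j-\lambda)^+}{\mu_j},\qquad\alpha_{0j}=\frac{\min\{\nu_j,\lambda\}}{\mu_j},\qquad\alpha_{\ell j}=\frac{(\min\{w_i,\omega_{\ell-1}\}-\omega_\ell)^+}{w_i}\quad(\ell\ge1).$$

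These proportions sum to one. The weight of plant $i$ in layer $\ell$ is $u_{\ell i}=\sum_{j\in H_i}\alpha_{\ell j}\mu_j$, and the weight of the layer is $W_\ell=\sum_iu_{\ell i}$. We ignore layers of weight zero, and within a layer we ignore plants of weight zero. The layers other than $*$ are called *pools*.

At most $k$ products have $\alpha_{*j}>0$. This is clear if $\lambda>0$, and it follows from the maximality of $\lambda$ if $\lambda=0$. Layers $*$ and $0$ each involve at most $N_0:=\min\{n,k\}$ plants, and $W_0=k\lambda$.

A pool $\ell\ge1$ involves at most $N_\ell:=2^\ell k$ plants. Here $N_\ell<2n$, and the first $N_\ell/2$ plants all have the maximal weight $\omega_{\ell-1}-\omega_\ell$. Consequently,

$$u_{\ell i}\le\frac{2W_\ell}{N_\ell}\quad(\ell\ge1),\qquad\text{and}\qquad u_{\ell i}\le\frac{W_\ell}{2^\ell},\quad\alpha_{\ell j}\mu_j\le\frac{2W_\ell}{2^\ell k}\quad(\ell\ge0). \tag{7}$$

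**Bins.** In pool $\ell$, represent the products by consecutive intervals of lengths $\alpha_{\ell j}\mu_j$ in $[0,W_\ell]$, keeping each family together. Cut $[0,W_\ell]$ into $kN_\ell$ equal segments and deal them cyclically into $N_\ell$ *bins*, as in systematic sampling [14].

The part of a product lying in one bin is a *piece*. A piece of product $j$ with length $x$ has demand $xD_j/\mu_j$, so every bin has mean demand $W_\ell/N_\ell$.

An interval of length at most $W_\ell/k$ has length at most $W_\ell/(kN_\ell)$ in each bin. This applies to every product in pool $0$, and to every whole family in a pool $\ell\ge1$.

**Arcs.** We join bins to plants by the following expander lemma, which is proved in the appendix.

**Lemma 2.** *Consider $N$ bins containing $P$ pieces in all, and at most $N$ plants with weights $u_i>0$. There is a set of at most $648P$ arcs, called a connector, with the following property. Suppose the pieces carry nonnegative amounts and the plants have targets $t_i\ge0$ with the same total. If the bin totals are within a factor $3$ of one another, and so are the ratios $t_i/u_i$, then the amounts can be assigned along these arcs so that each plant $i$ receives exactly $t_i$.*

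A *bridge* from pool $\ell$ to pool $\ell'$ is defined as follows. Cut $[0,W_\ell]$ into consecutive intervals of lengths $W_\ell u_{\ell'i}/W_{\ell'}$, one for each plant $i$ of pool $\ell'$. Join each such plant to the products of pool $\ell$ that overlap its interval.

List the pools in nondecreasing order of weight, and place layer $*$ at the end of the list. The structure $\mathscr L_k$ consists of $\mathscr D$ together with:

1. a connector from the bins of each pool $\ell$ to the plants, with weights $u_{\ell i}$;
2. bridges in both directions between consecutive pools in the list;
3. a connector from the bins of the last pool to the plants, with weights $u_{*i}$, if both layers are present;
4. all arcs incident to the products with $\alpha_{*j}>0$.

**Lemma 3.** *$\mathscr L_k$ has at most $C_0(\sqrt{\gamma kmn}+kn)$ added arcs, where $C_0$ is an absolute constant.*

*Proof.* By the Cauchy–Schwarz inequality, pool $\ell$ has at most $m_\ell=(k+1)N_\ell+\sqrt{\gamma kmN_\ell}$ products. It thus has at most $m_\ell+kN_\ell$ pieces. A bridge from $\ell$ to $\ell'$ has at most $m_\ell+N_{\ell'}$ arcs. Each pool takes part in at most two connectors and four bridges, and item 4 adds at most $kn$ arcs. Finally, $\sum_\ell N_\ell=O(n)$ and $\sum_\ell\sqrt{N_\ell}=O(\sqrt n)$ by geometric summation. □

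### 4.2. Systems with Arbitrary Families and Mean Demands

We now fix $\theta$ and set $\eta=1/(40\theta)$. Let $T_i=\sum_{j\in S_i\setminus H_i}X_j$. The capacity of plant $i$ minus its tail demand is $w_i-T_i$, and we allot $u_{\ell i}(1-T_i/w_i)$ of this to layer $\ell$. The *excess* of layer $\ell$, its demand minus its capacity, is then

$$y_\ell=\sum_i\sum_{j\in H_i}\alpha_{\ell j}X_j+\sum_i\frac{u_{\ell i}}{w_i}T_i .$$

We use three kinds of tests.

| Test | Form $U_\tau$ | Tolerance $h_\tau$ |
|---|---|---|
| Tail of family $i$ | $T_i$ | $\eta w_i$ |
| Bin of pool $\ell$ | bin demand minus $W_\ell/N_\ell$ | $W_\ell/(2N_\ell)$ |
| Excess of pool $\ell$ | $y_\ell$ | $\eta2^{-\ell/2}W_\ell$ |

**Proposition 3.** *For every demand vector with $0\le d_j\le\theta\mu_j$ for all $j$,*

$$G(\mathbf d,\mathscr L_k)\le2\sum_\tau(|U_\tau|-h_\tau)^+ .$$

*Proof.* We first modify the instance so that no test is violated, and then show that the modified instance has zero gap.

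*Step 1: repairing the violations.* We change the demands of individual pieces and the capacities allotted to individual layers. The demand of a product and the capacity of a plant change accordingly. Both $S(\cdot,\mathscr F)$ and $S(\cdot,\mathscr L_k)$ are nondecreasing and 1-Lipschitz in each demand and each capacity. So the gap changes by at most the total absolute change.

First, replace $T_i$ in the allotted capacities by the nearest point of $[-\eta w_i,\eta w_i]$. Second, bring each bin within its tolerance by moving toward their means those pieces that deviate in the offending direction. The cost of these two operations is the sum of the tail and bin violations. They increase the sum of the excess violations by at most that cost.

Third, if a pool's excess is above its tolerance, lower the bins that are above their means and raise the capacities that are below $u_{\ell i}$. Moving them all the way to these values would make the excess nonpositive, so we can stop when it equals the tolerance. An excess that is too negative is treated symmetrically. Pieces are again moved only toward their means.

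The total cost is at most twice the total violation. In the modified instance:

- each piece has demand between $0$ and $\theta$ times its length;
- each allotted capacity is within $\eta u_{\ell i}$ of $u_{\ell i}$;
- each bin has between $1/2$ and $3/2$ times its mean demand;
- each pool has $|y_\ell|\le\eta2^{-\ell/2}W_\ell$.

*Step 2: setting targets.* Let $y$ be the sum of the excesses of all layers, including $*$. Shrink toward zero those excesses that have the sign of $y$, obtaining numbers $y_\ell'$ between $0$ and $y_\ell$ that sum to zero. In each layer, multiply the capacities by a common factor so that their sum changes by $y_\ell-y_\ell'$, and call the results $t_{\ell i}$. Their sum lies between the layer's capacity and its demand, so they are nonnegative. The layer's demand is $\sum_it_{\ell i}+y_\ell'$.

In a pool, $|t_{\ell i}-u_{\ell i}|\le3\eta u_{\ell i}$. In layer $*$, the ratios $t_{*i}/u_{*i}$ are within a factor $3$ of one another.

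Assign each tail to its own plant. It suffices to assign all head demand along $\mathscr L_k$ so that plant $i$ receives $\sum_\ell t_{\ell i}$. If $y\ge0$, every plant is then fully used, and if $y\le0$, no plant is overloaded. In either case the gap is zero.

*Step 3: transfers between layers.* For a pool $\ell$, let $F_\ell$ be the sum of $y'_{\ell'}$ over the pools up to and including $\ell$ in the list. Since the list is ordered by weight,

$$|F_\ell|\le\eta W_\ell\sum_{\ell'\ge0}2^{-\ell'/2}\le4\eta W_\ell .$$

If $F_\ell>0$, pool $\ell$ sends $F_\ell$ units of demand to the next layer in the list. Otherwise it receives $|F_\ell|$ units from that layer. After these transfers, the demand of each layer equals its total target. Every transfer involving a pool $\ell$ has size at most $4\eta W_\ell$.

To send an amount $F$, pool $\ell$ gives up the same fraction of each of its own pieces. Its demand is at least $W_\ell/2$, so this fraction is at most $2F/W_\ell\le8\eta$. A pool sends at most twice, so the total fraction is less than one. There are three cases.

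- *From pool $\ell$ to pool $\ell'$.* Divide each product's contribution according to its overlaps in the bridge. Plant $i$ receives at most $(2F/W_\ell)\cdot\theta W_\ell u_{\ell'i}/W_{\ell'}\le8\theta\eta u_{\ell'i}$.
- *From layer $*$ to the last pool $\ell'$.* Here $F=y_*'$ is at most the demand of layer $*$. Its products are joined to all plants, so we divide $F$ in proportion to $u_{\ell'i}$. Plant $i$ receives at most $4\eta u_{\ell'i}$.
- *From the last pool to layer $*$.* Here $F=-y_*'\le\sum_it_{*i}$. By Lemma 2, the connector in item 3 delivers $F$ in proportion to $t_{*i}$.

*Step 4: balancing within layers.* In layer $*$, the remaining demand fills the remaining targets directly. In a pool, the remaining bin totals are within a factor $3$ of one another. The remaining target of plant $i$ differs from $u_{\ell i}$ by at most $(3\eta+16\theta\eta)u_{\ell i}<u_{\ell i}/2$. The totals agree, so Lemma 2 completes the assignment. □

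**Lemma 4.** *Let $M=10\theta/\eta^2$, $k\ge16M$ and $\mathbf D\in\mathcal P(\theta,\gamma)$. Then the head weights satisfy (2), and the tests satisfy conditions (a)–(c) of Proposition 2.*

*Proof.* Condition (2) follows from (5), since $k\ge8$.

(a) By (1), it suffices to show

$$|\pi_{\tau j}|\mu_j\le\frac{2h_\tau}{\eta k},\qquad\gamma\sum_j\pi_{\tau j}^2\mu_j^2\le\frac{10h_\tau^2}{\eta^2k}.$$

For a tail test, this follows from (5). For a bin test, the numbers $\pi_{\tau j}\mu_j$ are at most $2h_\tau/k$ and sum to $2h_\tau$. For the excess of pool $\ell$, (5) and (7) give $\pi_{\tau j}\mu_j\le2W_\ell/(2^\ell k)$ for all products. In the sum of squares, the heads contribute at most $2W_\ell^2/(2^\ell k)$, and the tails contribute at most $8\sum_iu_{\ell i}^2/k\le8W_\ell^2/(2^\ell k)$.

(b) Let $\bar\alpha_{\ell i}=\max_{j\in H_i}\alpha_{\ell j}$. Every test of pool $\ell$ has $\rho_{\tau i}\le\bar\alpha_{\ell i}$, and $\sum_{\ell\ge0}\bar\alpha_{\ell i}\le1$. A family meets at most $2k+1$ bins of each pool, by (7) when $\ell\ge1$ and by $N_0\le k$ when $\ell=0$. Adding the excess tests and the family's tail test gives $\sum_\tau\rho_{\tau i}\le2k+3\le2k^2$.

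The bound $\rho_{\tau i}w_i\le2k^2h_\tau$ is immediate for tail tests. For pools $\ell\ge1$, it follows from (7), because $\bar\alpha_{\ell i}w_i=u_{\ell i}$. In pool $0$, we have $\lambda>0$ and all tolerances are at least $\lambda/2$. So it suffices to prove $\bar\alpha_{0i}w_i\le k^2\lambda$.

If the set in (6) is empty, this follows from $\alpha_{0j}\le\lambda/\mu_j$. Otherwise, let $z=(w_i-\omega_0)^+\ge\bar\alpha_{0i}w_i$, and suppose that $z>k^2\lambda$. The products in that set have $\nu_j<z/k^2$ and $\sum\nu_j>z/k$. Each satisfies $\min\{\nu_j,\lambda\}\ge\nu_jk^2\lambda/z$, so these minima sum to more than $k\lambda$. This contradicts the definition of $\lambda$.

(c) Let $E_i$ consist of the tail test of family $i$ and all tests of pool $0$. For the tail tests of other families, $U_{\tau i}=0$. For a bin of a pool $\ell\ge1$, we always have $|U_{\tau i}|\le\theta W_\ell/(kN_\ell)\le h_\tau/2$. Finally, $|T_i|\le\eta w_i/2$ implies $|Y_i|\le\theta w_i$. For the excess of a pool $\ell\ge1$, this gives

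$$|U_{\tau i}|=\frac{u_{\ell i}}{w_i}|Y_i|\le\frac{2\theta W_\ell}{2^\ell k}\le\frac{h_\tau}{2}.\qquad\square$$

We can now prove the distribution-free guarantee.

**Theorem 1.** *For every system, every $0<\gamma\le1$ and every integer $k\ge2$, the structure $\mathscr L_k$ has at most $C_0(\sqrt{\gamma kmn}+kn)$ added arcs. For every $\theta\ge2$ and every $\mathbf D\in\mathcal P(\theta,\gamma)$,*

$$R(\mathscr L_k)\ge1-C_\theta e^{-k/C_\theta}.$$

*Here $C_0$ is absolute and $C_\theta$ depends only on $\theta$.*

*Proof.* The arc count is Lemma 3. Since $\mathscr L_k\supseteq\mathscr D$, Proposition 3 gives

$$G(\mathbf D,\mathscr L_k)\le2\min\Big\{G(\mathbf D,\mathscr D),\sum_\tau(|U_\tau|-h_\tau)^+\Big\}.$$

For $k\ge16M$, apply Lemma 4 and Proposition 2. Smaller $k$ are covered by enlarging $C_\theta$, because $R\ge0$. □

Lost sales under full flexibility can be much smaller than $B$. A logarithmic increase in $k$ makes the gap small relative to them as well.

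**Corollary 1.** *Fix $\theta\ge2$, and let $0<\gamma\le1$ and $0<\delta\le1$. Every system has a structure with $O\big(\sqrt{\gamma mn\ln(n/\delta)}+n\ln(n/\delta)\big)$ added arcs whose expected lost sales are at most $1+\delta$ times those of full flexibility, for all $\mathbf D\in\mathcal P(\theta,\gamma)$.*

*Proof.* Full flexibility loses $\mathbb E[(\sum_iY_i)^+]$, which is at least each $\mathbb E[Y_i^+]$ by Jensen's inequality. Hence $B$ is at most $n$ times this loss. Choose $k=O(\ln(n/\delta))$ so that $C_\theta e^{-k/C_\theta}\le\delta/n$. □

### 4.3. Homogeneous Systems and Optimality

We next show that the order in Theorem 1 cannot be improved. The hard instance has unit means, nearly equal families, and the three-point demand of [2].

**Theorem 2.** *Fix $\theta\ge2$ and $0<\gamma\le1$. There are constants $c,C>0$, depending only on $\theta$ and $\gamma$, such that for all $2\le n\le m$ and $0<\varepsilon\le1/2$,*

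$$c\le\frac{K^*(m,n,\varepsilon)}{\min\big\{mn,\ \sqrt{mn\ln(1/\varepsilon)}+n\ln(1/\varepsilon)\big\}}\le C .$$

*Proof.* For the upper bound, use either $\mathscr F$ or Theorem 1 with $k=O(\ln(1/\varepsilon))$.

For the lower bound, let $s=m/n$, and take unit means and family sizes $s_i\in\{\lfloor s\rfloor,\lceil s\rceil\}$. Let $X_j$ equal $1$ and $-1$ with probability $\min\{\gamma,1/2\}$ each, and $0$ otherwise. Below, $c_1,c_2,C_1$ are positive constants depending only on $\gamma$.

Let $p=\inf_N\mathbb P[\Sigma_N\ge\sqrt N]$, where $\Sigma_N$ is a sum of $N$ independent copies of $X_1$. Each of these probabilities is positive, so $p>0$ by the central limit theorem. We claim that

$$\mathbb P[\Sigma_N\ge x]\ge p^{1+2x^2/N}\qquad(0<x\le N). \tag{8}$$

To see this, split the summands into $g=\min\{N,\lceil2x^2/N\rceil\}$ nearly equal blocks. With probability at least $p^g$, each block sums to at least the square root of its size. The total is then $N$ if $g=N$, and at least $\sqrt{gN/2}\ge x$ otherwise.

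Pairing the plants gives $B\ge\lfloor n/2\rfloor p^2\sqrt{s/2}$, while $B\le\sum_i\sqrt{s_i}\le n\sqrt s$. Each added arc $(i,j)$ raises expected sales by at most $\mathbb E[D_j]=1$. So a structure with $K$ added arcs satisfies

$$K\ge R(\mathscr A)B\ge c_1R(\mathscr A)\sqrt{mn}. \tag{9}$$

Suppose now that $R(\mathscr A)\ge1-\varepsilon$. By (9), the lower bound holds when $m<400$. It also holds when $K>mn/200$, so assume $m\ge400$ and $K\le mn/200$. At least half of the plants have at most $\bar d=2K/n\le m/100$ added arcs.

Fix such a plant $i$, with $d$ added arcs, and let $J$ be the set of $s_i+d$ products it can make. Put $x=d+\sqrt{s_i}$. Then

$$1\le\sqrt{|J|}\le x\le|J|,\qquad4x\le m/3\le m-|J| .$$

Reveal the $X_j$, $j\in J$, one at a time. By (8) and symmetry, the partial sums hit $-\lceil x\rceil$ with probability at least $p^{1+2x^2/|J|}$. After the first hit, the remaining sum lies in $[-2x,0]$ with probability at least $1/4$, by symmetry and Chebyshev's inequality. Applying (8) to the products outside $J$, we find that the event

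$$-4x\le\sum_{j\in J}X_j\le-x,\qquad\sum_{j\notin J}X_j\ge4x$$

has probability at least $\frac14p^{100x^2/|J|}$.

On this event, full flexibility uses all capacity, so the gap equals the total idle capacity under $\mathscr A$. Plant $i$ has at least $\sqrt{s_i}\ge\sqrt{s/2}$ idle units. Moreover, $x^2/|J|\le2+4\bar d^{\,2}/(s+\bar d)$. Summing over these plants and dividing by $B\le n\sqrt s$ yields

$$\varepsilon\ge c_2\exp\Big(-\frac{C_1\bar d^{\,2}}{s+\bar d}\Big).$$

If $\varepsilon\le c_2^2$, then $\bar d^{\,2}/(s+\bar d)\ge L$, where $L=\ln(1/\varepsilon)/(2C_1)$. Hence $\bar d\ge\max\{\sqrt{sL},L\}$, which gives the required bound on $K=n\bar d/2$. If $\varepsilon>c_2^2$, the bound follows from (9) and $\sqrt{mn}\ge n$. □

By (9), the long chain of [2] has ratio $O(\sqrt{n/m})$ in this system, as does every structure with $O(n)$ added arcs. The same argument shows that independence cannot simply be dropped from Theorem 1. If the families are independent but all products in a family share one demand, equal to $0$ or $2$ with equal probability, then $B$ has order $m$. A ratio of $1/2$ then requires order $m$ added arcs.

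Finally, we compute the exact trade-off in large homogeneous systems. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

$$f(\kappa)=\sup_{z\in\mathbb R}\big\{\varphi(z)-\kappa\,\Phi(z)(1-\Phi(z))\big\},\qquad\Psi(\kappa)=1-\sqrt{2\pi}\,f(\kappa).$$

**Theorem 3.** *Fix $\kappa>0$ and a distribution on $[0,\theta]$ with mean $1$ and variance $\sigma^2>0$. Consider $n$ families of $s$ products each, with i.i.d. demands from this distribution. As $n,s\to\infty$ at any relative rate, the largest effectiveness ratio among structures with at most $\kappa\sigma\sqrt{mn}$ added arcs converges to $\Psi(\kappa)$. The limit is attained in expectation by joining each of $r=\lfloor\kappa\sigma\sqrt s\rfloor$ products in every family to an independent, uniformly random plant.*

*Proof.* Let $a=\sigma\sqrt s$, so that the budget is $\kappa na$. The expected lost sales of $\mathscr D$ are $na(\varphi(0)+o(1))$, and those of $\mathscr F$ are at most $a\sqrt n$. It therefore suffices to show that the least expected lost sales within the budget are $na(f(\kappa)+o(1))$.

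For a set $I$ of plants, let $\operatorname{cut}(I)$ be the sum of $D_j$ over added arcs $(i,j)$ such that $i\notin I$ and the family of $j$ belongs to $I$. By the max-flow min-cut theorem, the lost sales are at least

$$\max_I\Big\{\sum_{i\in I}Y_i-\operatorname{cut}(I)\Big\}, \tag{10}$$

with equality if no product has more than one added arc.

For an arbitrary structure, take $I=\{i:Y_i>za\}$ with $z$ fixed. By the central limit theorem and uniform integrability, $\mathbb E[Y_1\mathbf 1\{Y_1>za\}]=a(\varphi(z)+o(1))$. By independence across families and symmetry within them, each added arc contributes

$$\Big(\mathbb P[Y_1>za]+\tfrac1s\,\mathbb E[Y_1\mathbf 1\{Y_1>za\}]\Big)\,\mathbb P[Y_1\le za]=\Phi(z)(1-\Phi(z))+o(1)$$

to $\mathbb E[\operatorname{cut}(I)]$. Since $z$ is arbitrary, every structure within the budget loses at least $na(f(\kappa)-o(1))$.

Now consider the random structure, and write $\beta=|I|/n$. For fixed $I$, $\operatorname{cut}(I)$ is a sum of at most $nr$ independent variables in $[0,\theta]$, with mean $nr\beta(1-\beta)$. By Hoeffding's lemma, the expected largest shortfall from the mean over the $2^n$ sets $I$ is at most $\theta n\sqrt r=o(na)$.

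Let $\hat F$ be the empirical distribution function of the $Y_i/a$, and let $\Delta=\int|\hat F-\Phi|$. For each $x$, $\mathbb E|\hat F(x)-\Phi(x)|$ tends to zero and is at most $2\min\{1,x^{-2}\}$. Hence $\mathbb E[\Delta]\to0$. If $0<\beta<1$ and $z=\Phi^{-1}(1-\beta)$, then

$$\frac1{na}\sum_{i\in I}Y_i\le\beta z+\int_z^\infty(1-\hat F(x))\,dx\le\varphi(z)+\Delta .$$

If $\beta\in\{0,1\}$, the left side is at most $\Delta$. Since $f(\kappa)\ge0$ and $r/a\to\kappa$, the expectation of (10) is at most $na(f(\kappa)+o(1))$. □

The function maximized in $f(\kappa)$ has derivative $\varphi(z)[\kappa(2\Phi(z)-1)-z]$. For $\kappa\le\sqrt{\pi/2}$, its maximum is at $z=0$, so $\Psi(\kappa)=\kappa\sqrt{2\pi}/4$. In this limit, each arc is thus worth a quarter of a unit of sales until a fraction $\pi/4$ of the benefit has been captured. Returns diminish only beyond that point, and numerically $\Psi(2)\approx0.975$.

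Theorem 3 also has a distribution-free reading. By (1), a $\gamma$-centralized demand has $\sigma^2\le\theta\gamma$. So the random structure with a budget of $\kappa\sqrt{\theta\gamma mn}$ arcs has limiting expected ratio at least $\Psi(\kappa)$ under every fixed, nondegenerate i.i.d. demand in $\mathcal P(\theta,\gamma)$. For $\gamma\le1-1/\theta$, the three-point distribution of [2] has variance exactly $\theta\gamma$, so no structure with this budget has a better limiting guarantee. We have not determined the exact constant for non-homogeneous systems.

## Appendix A. Additional Proofs

*Proof of Lemma 1.* Let $b=Mh/k$ and $V=\operatorname{Var}(U)$, which we may assume positive. Bennett's inequality [15] states that

$$\mathbb P[|U|\ge t]\le2\exp\big(-Vb^{-2}\psi(bt/V)\big),\qquad\psi(x)=(1+x)\ln(1+x)-x .$$

Since $\psi(x)\ge\frac x2\ln(1+x)$, this probability is at most $2(1+bt/V)^{-t/(2b)}$.

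For $t\ge h/2$, we have $bt/V\ge M/(2kv)\ge1/2$ and $t/(2b)\ge4$. Thus $t/(2b)\ge2+t/(4b)$, and

$$\mathbb P[|U|\ge t]\le2\Big(\frac{2kv}{M}\Big)^2\Big(\frac32\Big)^{-t/(4b)}\le8k^2v^2\Big(\frac32\Big)^{-kt/(4Mh)} .$$

Taking $t=h/2$ gives the first bound. Integrating over $t\ge h/2$ gives the second, because $4M/(k\ln(3/2))\le1$. □

*Proof of Lemma 2.* Represent the plants by consecutive intervals of lengths $u_i$, and cut their union into $N$ equal *cells*. There are at most $2N$ pairs consisting of a cell and a plant that overlaps it.

By [16], for every $N$ and $d\ge3$ there is a $d$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$. Take $d=324$, so that this bound is below $d/9$. Place the bins on one side and the cells on the other. For each edge, join every product in the bin to every plant in the cell. Averaged over the $N$ cyclic relabelings of the bins, the number of arcs is at most $(P/N)\cdot d\cdot2N=648P$. Fix a relabeling that meets this bound.

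Divide each target $t_i$ among the cells in proportion to their overlaps with plant $i$. The cell targets are then within a factor $3$ of one another. The case of zero total is trivial. Otherwise, scale so that the common average of the bin totals and cell targets is one. All of them then lie in $[1/3,3]$.

Suppose the bin totals cannot be transported to the cells along the edges. Then some set of $\alpha N$ bins has a total exceeding the total target of its neighbors. Let $\beta N$ be the number of cells that are not its neighbors. Since the totals agree, the target of these cells exceeds the total of the other bins. Hence $9\alpha>1-\beta$ and $9\beta>1-\alpha$, so $81\alpha\beta>(1-\alpha)(1-\beta)$.

However, no edge joins the two sets, so the expander mixing lemma gives

$$d\alpha\beta\le\frac d9\sqrt{\alpha(1-\alpha)\beta(1-\beta)} .$$

This implies $81\alpha\beta\le(1-\alpha)(1-\beta)$, a contradiction. The transport therefore exists. It can be carried out along the arcs, because each edge joins all products of its bin to all plants of its cell. □
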